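# Which Rules Survive Lossy Memory? A Classification of Hallucination on Composite Facts

Claude

*Autonomous unpublished manuscript*

## Abstract

Random facts can be recognized at hallucination rate $\beta$ with $\log(1/\beta)$ nats per fact, however many facts there are. We determine what replaces this law for facts derived by rules. For every finite set of conjunctive rules, allowing repeated relations, unnamed entities and functional lookups, we define an amplification exponent $\lambda\in[1,\infty]$. We prove that the optimal memory per atomic fact, over worlds with $n$ atomic facts, is $(\log n)^{1-1/\lambda+o(1)}$. When lookups are unary, $\lambda$ is computed by linear programming, and the cost at perfect recall is $\Theta\big((\log n)^{1-1/\lambda}+\log(1/\beta)\big)$. The random-fact law therefore survives exactly when $\lambda=1$, a decidable condition. For every other rule set, bounded memory per fact leaves a model at chance level on some distribution of worlds. Every rational power of $\log n$ between $0$ and $1$ occurs. For simple graph patterns with $\lambda=\infty$ we also find the leading constant at every recall.

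## 1 Introduction

Hallucination can result from compression alone. Guo and Li (2026) model factual judgment as membership testing and characterize the memory it needs on random facts. At perfect recall, $R$ nats per fact give a false-positive rate of $e^{-R}$. This cost does not grow with the knowledge base, because a short fingerprint is enough to recognize a fact.

Xu et al. (2026) introduce a rules-and-facts setting, in which atomic facts and reusable rules generate composite facts. They split a model's information into rule learning, atomic-fact memory and excess memorization, and bound hallucination on *atomic* claims under a shared budget. That bound does not price the *composite* claims. A composite claim need not name the facts that support it, so the model may have nothing to compare a fingerprint with. *Once the rules are known, how much must a model remember about each atomic fact to avoid hallucinating their consequences?*

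The answer depends on the rule. Consider three examples:
$$
\begin{aligned}
H(y_1,y_2)&\leftarrow \mathrm{Friend}(y_1,y_2)\wedge \mathrm{Visited}(y_1,z)\wedge \mathrm{Visited}(y_2,z),\\
H(y,y_1,y_2)&\leftarrow \mathrm{Takes}(y,y_1)\wedge \mathrm{Takes}(y,y_2)\wedge \mathrm{Interact}(\mathrm{genotype}(y),y_1,y_2),\\
H(y_1,y_2)&\leftarrow r_a(y_1,z)\wedge r_b(z,y_2).
\end{aligned}
$$
At perfect recall and $\beta=1/2$, their costs per atomic fact are $\Theta(1)$, $\Theta(\sqrt{\log n})$ and $\Theta(\log n)$.

The second example shows the mechanism. A patient who takes $D$ drugs contributes about $D$ atomic facts and $D^2$ plausible claims. The model can keep the answers to those claims, at cost $D^2$, or keep the genotype exactly, at cost $\log n$. The cost per fact is $\min\{D^2,\log n\}/D$, which peaks at $\sqrt{\log n}$. We show that this choice, between storing conclusions and storing a premise exactly, gives the optimal exponent for every rule.

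The paper makes three contributions.

- We classify all finite sets of conjunctive rules. Memory per fact grows as $(\log n)^{1-1/\lambda+o(1)}$, where $\lambda$ measures how many instances of an atom can depend on one lookup (Theorem 4.1). The upper bounds are explicit data structures. The lower bounds constrain mutual information, so they cover every architecture and any amount of inference-time computation.
- We give a decidable criterion for the random-fact law to extend to composite facts (Lemma 3.2). When it fails, discrimination collapses below a memory threshold (Corollary 4.2). These thresholds take every rational exponent in $(0,1]$ (Corollary 4.3).
- For simple graph patterns, only the two extremes occur. In the expensive case the cost at recall $\alpha$ is $(\alpha-\beta+o(1))\log n$ (Theorem 4.4).

**Other Related Literature.** The $\log(1/\beta)$ law goes back to Carter et al. (1978). Rate-distortion analyses have treated independent question–answer pairs (Wang et al., 2026) and preservation of deductive closure (Xu, 2026). Johnston et al. (2025) and Ravfogel et al. (2026) study the capacity that transformers need for multi-hop recall. The logarithmic cost of the third example is closely related to the one-way complexity of sparse set disjointness (Dasgupta et al., 2012). To our knowledge, neither a classification of all conjunctive rules nor the intermediate growth rates were known. Appendix A discusses further work and the origin of our tools.

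## 2 Preliminaries

**Notations.** Logarithms are natural, and $L:=\log n$. Implicit constants depend only on the rule set. For a set $A$ of assignments and a set $U$ of terms, $A_U$ is the set of restrictions to $U$. Every term counts as a subterm of itself.

**Facts and Rules.** Fix a countably infinite set of entities, and finitely many relation and function symbols of positive arity. An *atomic fact* has the form $r(a_1,\dots,a_k)$ or $f(a_1,\dots,a_k)=a$. A *world* $B$ is a finite set of atomic facts that gives each $f(a_1,\dots,a_k)$ at most one value. For example, a binary function describes a knowledge graph in which a head entity and a relation have at most one tail.

Terms are built from variables and function symbols. A *rule* $\gamma$ has the form
$$
H(y_1,\dots,y_p)\leftarrow\text{a conjunction of relation symbols applied to terms}.
$$
Here $p\ge1$, and the *head variables* $y_i$ are distinct and all occur on the right. The terms of $\gamma$ include all subterms that occur. Its *atoms* are its conjuncts, together with one *lookup atom* $f(t_1,\dots,t_k)=t$ for each compound term $t=f(t_1,\dots,t_k)$. The terms of an atom are its immediate entries, which for a lookup atom are $t_1,\dots,t_k,t$.

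A *solution* assigns an entity to every term so that every atom becomes a fact of $B$. Let $\Gamma$ be a finite nonempty set of rules with the same head. A claim $x=(x_1,\dots,x_p)$ is *true* if some rule of $\Gamma$ has a solution with $y_i=x_i$ for all $i$.

**Recall, Hallucination and Memory.** A learner knows $\Gamma$, observes all of $B$, and outputs a random model $W$. The model determines which claims are accepted, for instance by thresholding a factuality score. Any inference-time randomness is part of $W$.

An $(\alpha,\beta)$-*learner* has the following guarantee on every world with at most $n$ facts. Each true claim is accepted with probability at least $\alpha$, and each false claim with probability at most $\beta$. The optimal memory per fact is
$$
R_\Gamma(n;\alpha,\beta):=\inf_{(\alpha,\beta)\text{-learners}}\ \sup_{\text{laws of }B,\ |B|\le n}\ \frac{I(W;B)}{n}.
$$

**Reduced Rule Sets.** A *homomorphism* from one rule to another maps terms to terms, fixes the head variables, and sends each atom to an atom with the same symbol. Call $\Gamma$ *reduced* if every homomorphism among its rules is an automorphism of a single rule.

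Every rule set is equivalent to a reduced one, by the standard minimization of Chandra and Merlin (1977) and Sagiv and Yannakakis (1980). If $\gamma'$ maps to a different rule $\gamma$, delete $\gamma$. If an endomorphism misses an atom, keep only the atoms in its image, and replace any term that loses its lookup atom by a new variable. Both steps preserve the true claims. We assume from now on that $\Gamma$ is reduced.

## 3 The Amplification Exponent

Fix a rule $\gamma$. A term is *visible* if all its variables are head variables. Let $V$ be the set of visible terms. The *key* $K_t$ of a compound term $t$ is its set of arguments. A set $F\subseteq V$ is *closed* if $K_t\subseteq F$ implies $t\in F$. Write $\operatorname{cl}(U)$ for the least closed set containing $U$.

The *scope* of an atom is the closure of its set of visible terms. In a solution, the fact used at an atom determines all the values on its scope.

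A claim can depend on unnamed entities in two ways. The first is through terms that are not visible. Join two such terms if they belong to a common atom. For a connected component $C$, let $\partial C$ be the set of visible terms of the atoms that meet $C$. Call $C$ *guarded* if $\partial C$ is contained in some scope.

The second is through lookups. For a visible compound term $t$, let $\mathcal L_t$ be the set of scopes that contain $K_t$. We call these scopes, and their atoms, *local to $t$*. The lookup atom of $t$ is always local. A scope $s$ *depends on* $t$ if $t$ is a subterm of a member of $s$.

**Definition 3.1.** Let $s$ depend on $t$. A set $A$ of assignments on $V$ is *functional* if two members that agree on $K_u$ also agree on $u$, for every compound $u\in V$. A *witness* for $(t,s)$ is a finite nonempty functional set that is constant on $K_t$. Its *type* is
$$
(a,b):=\Big(|A_s|,\ \max_{g\in\mathcal L_t}|A_g|\Big).
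$$
Let $\lambda(t,s)$ be the least real $r\ge1$ such that $a\le b^{r}$ for every witness, and $\infty$ if there is no such $r$.

Set $\lambda(\gamma):=\infty$ if $\gamma$ has an unguarded component. Otherwise let $\lambda(\gamma)$ be the largest $\lambda(t,s)$, or $1$ if there are no such pairs. Finally, let $\lambda(\Gamma):=\max_{\gamma\in\Gamma}\lambda(\gamma)$.

Thus a key value that occurs in $D$ local facts takes part in at most $D^{\lambda(t,s)}$ instances of $s$. The next lemma computes this exponent.

**Lemma 3.2.** *Let $s$ depend on $t$.*

1. *$\lambda(t,s)=\infty$ if and only if $s\not\subseteq\operatorname{cl}\big(\bigcup\mathcal L_t\big)$. In that case there is a witness of type $(2,1)$.*
2. *$\lambda(t,s)=1$ if and only if $s\subseteq g$ for some $g\in\mathcal L_t$.*
3. *If all function symbols are unary, then*
$$
\lambda(t,s)=\min\Big\{\sum_{g\in\mathcal L_t}w_g:\ w\ge0,\ \ \sum_{g\ni u}w_g\ge1\ \text{ for all }u\in s\Big\},\tag{1}
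$$
*with value $\infty$ if the program is infeasible. If $1<\lambda(t,s)<\infty$, some witness has $a=b^{\lambda(t,s)}>1$.*

In particular, the conditions $\lambda(\Gamma)=1$ and $\lambda(\Gamma)=\infty$ are both decidable. The three rules in the introduction have $\lambda=1$, $2$ and $\infty$.

## 4 Memory and Hallucination on Composite Facts

**Theorem 4.1.** *Let $\lambda=\lambda(\Gamma)$ and $\theta:=1-1/\lambda\in[0,1]$.*

1. *For all fixed $0<\beta<\alpha\le1$, as $n\to\infty$,*
$$
R_\Gamma(n;\alpha,\beta)=(\log n)^{\theta+o(1)}.
$$
2. *Suppose that $\lambda\in\{1,\infty\}$, or that all function symbols are unary. Then, for large $n$ and uniformly in $0<\beta\le1/2$,*
$$
R_\Gamma(n;1,\beta)=\Theta\Big((\log n)^{\theta}+\log\frac1\beta\Big).
$$

In part 2 the two costs add. The rule imposes an entry cost of order $(\log n)^\theta$ per fact. Once a large enough multiple of it has been paid, hallucination falls exponentially in the memory, as it does for random facts. Below the entry cost, lowering recall does not help.

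**Corollary 4.2.** *Suppose that $\lambda>1$, and fix $\varepsilon>0$. There are laws of $B$, one for each $n$, under which every sequence of $(\alpha_n,\beta_n)$-learners with $I(W;B)\le n(\log n)^{\theta-\varepsilon}$ satisfies $\alpha_n\le\beta_n+o(1)$. Under the hypothesis of Theorem 4.1(2), the condition $I(W;B)=o\big(n(\log n)^\theta\big)$ suffices.*

A model can therefore have perfect recall and vanishing hallucination on atomic claims, know the rules exactly, and still be at chance level on their consequences.

**Corollary 4.3.** *For every rational $\theta\in[0,1]$ there is a single rule, with at most one unary function symbol and no other function symbols, such that $R_\Gamma(n;1,1/2)=\Theta\big((\log n)^\theta\big)$.*

**Remark (The shared budget).** With the rules fixed, $I(W;B)$ is the atomic-fact memory in the decomposition of Xu et al. (2026). Their budget charges a rule for the information needed to identify it. Theorem 4.1 exhibits a second charge. A rule of constant description length can raise the memory needed *per atomic fact* by an unbounded factor.

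**Remark (Stated derivations).** Suppose a claim comes with a rule and the value of each of its terms. Then one filter for $B$ checks every atom, at $O(\log(1/\beta))$ nats per fact. The entry cost is thus the price of omitted intermediate values. Reasoning generated by the model itself cannot avoid it, since that reasoning is a function of $W$ and the claim.

### 4.1 Graph Patterns and the Leading Constant

Call $\Gamma$ a *simple graph pattern* if it has no function symbols, its relations have arity at most two, and no rule has two atoms on the same pair of distinct variables. Then $\lambda\in\{1,\infty\}$.

**Theorem 4.4.** *For a simple graph pattern with $\lambda=\infty$, and fixed $0<\beta<\alpha\le1$,*
$$
R_\Gamma(n;\alpha,\beta)=(\alpha-\beta+o(1))\log n.
$$

Storing the whole graph up to renaming costs at most $(1+o(1))\log n$ per fact. So for these patterns, as $\alpha-\beta\to1$, lossy memory saves nothing to first order.

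## 5 Conclusion and Limitations

One exponent of the rules determines how the memory needed against composite hallucination grows with the world. Fingerprints suffice exactly when $\lambda=1$. For $1<\lambda<\infty$, an order-optimal exponent is reached by storing heavily used lookups exactly and storing the consequences of the others.

The guarantees are worst-case over worlds and claims. Our hard distributions are constructed for the purpose, and particular worlds may be cheaper. The rule language excludes recursion, negation and equations between terms, and it cannot require a function to be one-to-one. For non-unary lookups with $1<\lambda<\infty$, the bounds match only up to $(\log n)^{o(1)}$, and we give no algorithm for the exact value of $\lambda$. Nothing here shows that gradient training finds the optimal representation.

# Appendix

## A Related Works

### A.1 Conjunctive Queries

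Database theory classifies conjunctive queries by output size (Atserias et al., 2013; Gottlob et al., 2012; Abo Khamis et al., 2017), by enumeration delay (Bagan et al., 2007), and by the extra space needed for fast access (Zhao et al., 2023). In those problems the database remains available. Here it is discarded, and computation is unlimited. Liu and Wang (2020) prove lower bounds for summaries that estimate aggregates over joins.

Our $\lambda(t,s)$ is a size bound under functional dependencies, taken at a fixed key value. Theorem 4.1 shows that this local size bound controls lossy memory.

### A.2 Origin of the Tools

The coordinate construction below is the coloring method of Gottlob et al. (2012). Splitting values by degree is a standard device in subgraph and join algorithms (Alon et al., 1997). Lemma B.1 is the usual combination of perfect hashing and fingerprints; see Dietzfelbinger and Pagh (2008). Tagging entities is the standard way to handle repeated relations. Lemma B.3 is the lower bound for the index problem; see Kremer et al. (1999). The proof of Lemma B.7 uses a random averaging sampler.

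We use the following theorem of Atserias et al. (2013), the *AGM bound*. Let $A_g$ be relations on subsets $g$ of a set $s$. Let $w_g\ge0$ satisfy $\sum_{g\ni u}w_g\ge1$ for every $u\in s$. Then the join of the $A_g$ has at most $\prod_g|A_g|^{w_g}$ tuples.

## B Omitted Proofs

Throughout, $\kappa$ denotes the number of atoms of the rule under discussion.

### B.1 Basic Tools

**Lemma B.1 (Dictionaries).** *Suppose $k$ keys carry bit strings of total length $\Lambda$. With shared randomness, they have a prefix-free encoding of expected length $O(1+\Lambda+k\log(2/\varepsilon))$ with the following behavior. Each key returns its string. Each fixed non-key returns $\bot$ with probability at least $1-\varepsilon$.*

*Proof.* Take a shared sequence of random maps into $[k]$. Store $k$ and the index of the first map that is bijective on the keys. This index has mean $k^k/k!\le e^k$, so it takes $O(k)$ bits in expectation. In the slot of each key, store its string in self-delimiting form and an independent fingerprint of $\lceil\log_2(1/\varepsilon)\rceil$ bits. Return $\bot$ when the fingerprint of a query differs from the one in its slot. ∎

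A dictionary with empty strings is a *filter*. The shared randomness is part of $W$ and is independent of $B$. Hence $I(W;B)$ is at most the expected encoding length.

In the lower bounds, entities are tuples whose first entry, the *tag*, is a term of a fixed rule $\gamma\in\Gamma$. A world is *tagged* if replacing entities by their tags turns every fact into an atom of $\gamma$.

**Lemma B.2 (Tags).** *In a tagged world, a claim with tags $(y_1,\dots,y_p)$ is true if and only if it extends to a solution of $\gamma$ in which every term $u$ has a value tagged $u$.*

*Proof.* Let $\nu$ be a solution of some $\gamma'\in\Gamma$ that extends the claim. Taking tags gives a homomorphism $\pi:\gamma'\to\gamma$. As $\Gamma$ is reduced, $\gamma'=\gamma$ and $\pi$ is an automorphism. Then $\nu\circ\pi^{-1}$ is the required solution. The converse is immediate. ∎

**Lemma B.3 (Independent bits).** *Suppose $B$ is a function of $N$ independent uniform bits, and each bit is the truth value of a fixed claim. Then every $(\alpha,\beta)$-learner with $\alpha\ge\beta$ has $I(W;B)\ge N(\alpha-\beta)^2/2$.*

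*Proof.* The probability of accepting a bit's claim changes by at least $\alpha-\beta$ when the bit changes. By Pinsker's inequality, $W$ has at least $(\alpha-\beta)^2/2$ nats of information about that bit. Mutual information is superadditive over independent variables. ∎

**Coordinates.** Take a family of closed sets $F\subsetneq V$, and attach to each a coordinate $c_F$ with a finite range. A visible term $u$ *sees* $c_F$ if $u\notin F$. Assign to $u$ the tuple of the coordinates it sees. A set of terms, or an atom, sees whatever its visible terms see. We use two observations.

- These assignments form a functional set. Indeed, if a compound term lies outside the closed set $F$, so does one of its arguments.
- A set $U\subseteq V$ fails to see $c_F$ exactly when $\operatorname{cl}(U)\subseteq F$. In particular, an atom fails to see $c_F$ exactly when its scope lies in $F$, and the head variables jointly see every coordinate.

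For nonempty $K\subseteq V$, the *index coordinates for $K$* are those of all closed sets that do not contain $K$, each with range $[G]$. There are $q\ge1$ of them, since $\emptyset$ is closed. A set $U$ sees all of them if and only if $K\subseteq\operatorname{cl}(U)$.

### B.2 Proof of Lemma 3.2

**Part 1.** Let $F=\operatorname{cl}(\bigcup\mathcal L_t)$. If $s\subseteq F$, the restrictions to the local scopes determine the restriction to $s$. So $a\le b^{|\mathcal L_t|}$ for every witness. Otherwise a single binary coordinate $c_F$ gives a witness of type $(2,1)$.

**Part 2.** If $s\subseteq g\in\mathcal L_t$, then $a\le b$ always. Otherwise take one binary coordinate $c_g$ for each $g\in\mathcal L_t$. The key sees none of them, $s$ sees all of them, and each local scope misses at least one. This witness has $a\ge2b$.

**Part 3.** With unary symbols, a union of closed sets is closed. So part 1 handles the case where (1) is infeasible. Otherwise let $r\ge1$ be its value. The AGM bound, applied to the relations $A_{g\cap s}$, gives $\lambda(t,s)\le r$. This finishes the proof if $r=1$.

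Suppose $r>1$. By duality there are rational weights $p_u\ge0$ on $s$, of total $r$, that give each local scope weight at most $1$. Let $w$ be their total on $\operatorname{cl}(K_t)$. Every local scope contains $\operatorname{cl}(K_t)$, so the remaining weights give each local scope at most $1-w$. Weak duality gives $r\le w+(1-w)r$, and hence $w=0$.

Let $N$ be a common denominator of the $p_u$. For each $u$ with $p_u>0$, let $F_u$ consist of the visible terms that are not subterms of $u$. Because symbols are unary, $F_u$ is closed, and a closed set sees its coordinate exactly when it contains $u$. Give this coordinate $2^{Np_u}$ values. The resulting set is constant on $K_t$, since $w=0$. It has $a=2^{Nr}$ and $b\le2^N$. Together with $a\le b^r$, this gives $a=b^r$. ∎

### B.3 Upper Bounds

It is enough to treat one rule with $\alpha=1$ and $\beta\le1/2$. For several rules, run each with $\beta/|\Gamma|$ and accept if any of them accepts.

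Let $\mathcal A$ be the set of restrictions to $V$ of the solutions in $B$. It is functional, and $|\mathcal A_s|\le n$ for every scope $s$. Number the $O(n)$ entities of $B$ arbitrarily, and call these numbers *identifiers*.

**Lemma B.4 (Gluing).** *Suppose all components are guarded. If an assignment $\nu$ on $V$ has $\nu|_s\in\mathcal A_s$ for every scope $s$, then $\nu\in\mathcal A$.*

*Proof.* Each atom with only visible terms holds under $\nu$. For each component $C$, choose a scope containing $\partial C$ and a solution that agrees with $\nu$ on that scope. Copy the values of this solution on $C$. Every remaining atom has its terms in $C\cup\partial C$ for a single $C$, so it holds too. ∎

**Lemma B.5.** *For a rule with exponent $\lambda$, and $\theta=1-1/\lambda$, the following costs per fact are achievable:*

1. *$O(L+\log(1/\beta))$ always;*
2. *$O(\log(1/\beta))$ if $\lambda=1$;*
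3. *$O(L^\theta\log(L/\beta))$ if $1<\lambda<\infty$;*
4. *$O(L^\theta+\log(1/\beta))$ if $1<\lambda<\infty$ and all function symbols are unary.*

*Proof.* **Case 1.** Store $B$ in terms of identifiers, together with a dictionary from entities to identifiers with error $\beta/p$. Reject if an entry of the claim returns $\bot$. Otherwise evaluate the rule exactly.

**Case 2.** Let $s$ be an inclusion-maximal scope, and let $t$ be a compound subterm of a member of $s$. By Lemma 3.2(2), $s$ lies in a scope that contains $K_t$. Maximality gives $K_t\subseteq s$. So $s$ is closed under subterms, and $s=\operatorname{cl}(Y_s)$, where $Y_s$ is its set of head variables.

A claim $x$ is then true if and only if $x|_{Y_s}\in\mathcal A_{Y_s}$ for every maximal $s$. Necessity is clear. For sufficiency, choose for each maximal $s$ a solution agreeing with $x$ on $Y_s$. Its values on $s$ are obtained by applying the functions of $B$ to $x$. These restrictions therefore agree on overlaps, and Lemma B.4 applies. Store one filter for each $\mathcal A_{Y_s}$, with error $\beta$.

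**Case 3.** Let $\Delta=L^{1/\lambda}$. For a visible compound term $t$ and a key value $k\in\mathcal A_{K_t}$, put
$$
\mathcal A^{k}:=\{\omega\in\mathcal A:\omega|_{K_t}=k\},\qquad d(k):=\sum_{g\in\mathcal L_t}|\mathcal A^{k}_g|.
$$
For each $t$ we have $\sum_k d(k)=O(n)$. Call $k$ *heavy* if $d(k)>\Delta$, and *light* otherwise. The set $\mathcal A^k$ is a witness. So if $k$ is light and $s$ depends on $t$, then
$$
|\mathcal A^k_s|\le d(k)^\lambda\le\min\{L,\ d(k)L^\theta\}.\tag{2}
$$

*Storage.* Let $\varphi$ be a shared random hash from entities to a range of size $\Theta(L^2/\beta)$. It acts on tuples entry by entry. In dictionary keys, the value of a head variable is written as the entity itself, and the value of a compound term as its identifier. For each visible compound $t$, store a dictionary on $\mathcal A_{K_t}$.

- A heavy key carries the identifier and the hash of the value of $t$.
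- A light key $k$ carries the list $\varphi(\mathcal A^k_s)$ for every scope $s$ that depends on $t$.

Also store a filter for each $\mathcal A_s$. Each dictionary and filter has error a sufficiently small constant times $\beta$.

There are $O(n/\Delta)$ heavy keys, so their identifiers take $O(nL/\Delta)=O(nL^\theta)$ bits. By (2), the lists take $O(nL^\theta\log(L/\beta))$ bits. Everything else takes $O(n\log(L/\beta))$ bits.

*Answering a claim.* Mark the head variables as *exact*, and process the visible compound terms from the inside out. If all arguments of $t$ are exact, query its dictionary. Reject on $\bot$. If the key is heavy, mark $t$ exact. If it is light, retrieve its lists.

For each scope whose members are all exact, query its filter and reject on $\bot$. Finally, accept if some labeling of $V$ by hash values matches the hashes of the exact terms and restricts to a member of every retrieved list.

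Every scope is checked. If $s$ has a member that is not exact, take a minimal non-exact subterm $t$ of that member. The arguments of $t$ are exact, so its dictionary was queried and returned lists. One of these lists is for $s$.

*Correctness.* A true claim passes, using the hashes of one of its solutions. Now fix a false claim, and consider the ideal run in which no dictionary or filter errs. It makes $O(1)$ queries, which do not depend on the shared randomness. So the actual run equals the ideal run with probability at least $1-\beta/2$.

By (2), the exact values and the entities behind the lists of the ideal run form a fixed set of size $O(L)$. With probability at least $1-\beta/2$, the hash $\varphi$ is injective on this set. In that event an accepted labeling lifts uniquely to an assignment $\nu$ that extends the claim and has $\nu|_s\in\mathcal A_s$ for all $s$. Lemma B.4 would then make the claim true. So the false claim is accepted with probability at most $\beta$.

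**Case 4.** Only the encoding of the lists changes. First store $\varphi(\mathcal A^k_{g\cap s})$ for each $g\in\mathcal L_t$, using $O(d(k)\log(L/\beta))$ bits. By (1) and the AGM bound, the join of these hashed relations has at most $d(k)^\lambda\le d(k)L^\theta$ tuples. The list $\varphi(\mathcal A^k_s)$ is a subset of this join, so one bit per tuple specifies it. The total is $O(n(L^\theta+\log(L/\beta)))$. Since $\theta>0$, the term $\log L$ is absorbed. ∎

### B.4 Lower Bound from a Lookup

**Lemma B.6.** *Suppose a rule of $\Gamma$ has a pair $(t,s)$ with a witness of type $(a,b)$, where $a>b$. Then for all large $n$ there is a law of $B$ under which every $(\alpha,\beta)$-learner with $\alpha\ge\beta$ has*
$$
I(W;B)=\Omega\big((\alpha-\beta)^2\,n\,L^{1-\log b/\log a}\big).
$$
*The implicit constant may depend on the witness.*

*Proof.* Since $a>b$, the scope $s$ is not local to $t$. Let $e$ be an atom with scope $s$. Take a subterm-minimal $u\in s$ that has $t$ as a subterm. We claim that $u$ is a term of $e$. Otherwise $u$ entered $s$ through closure, so $K_u\subseteq s$. If $u=t$, this makes $s$ local. If $u\ne t$, it contradicts minimality.

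*Parameters.* Take the $q$ index coordinates for $K_t$. Replace the witness by its $m$-th Cartesian power $A$, where $m$ is largest with $a^m\le L/(4q)$. This is a witness of type $(T,D):=(a^m,b^m)$. Thus
$$
T=\Theta(L),\qquad D=T^{\log b/\log a},\qquad |A|=L^{O(1)}.
$$
Let $G=\lfloor(n/(\kappa D))^{1/q}\rfloor$. For large $n$ we have $|A|\,2^T\le G$.

*The world.* For $i\in[G]^q$, $\omega\in A$ and $\sigma\in\{0,1\}^{A_s}$, define an assignment $\nu_{i,\omega,\sigma}$ as follows. A visible term $u$ receives the tuple consisting of

- its tag,
- the coordinates of $i$ that it sees,
- the value $\omega(u)$, and
- the string $\sigma$, if $t$ is a subterm of $u$.

Every other term receives only its tag.

Draw independent uniform strings $\sigma_i\in\{0,1\}^{A_s}$ for $i\in[G]^q$. For each atom, put into $B$ its images under these assignments:

- for an atom local to $t$, all $\nu_{i,\omega,\sigma_i}$;
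- for $e$, all $\nu_{i,\omega,\sigma}$ with $\sigma(\omega|_s)=1$;
- for every other atom, all $\nu_{i,\omega,\sigma}$.

We check that functions are single-valued. The symbol and the argument tags determine the output tag $u$, which is the whole value if $u$ is not visible. If $u$ is visible, its arguments determine its index coordinates and $\omega(u)$, by functionality. If $t$ is a proper subterm of $u$, some argument carries $\sigma$. If $u=t$, the lookup atom is local and its arguments determine $i$, so the string is $\sigma_i$.

A local atom contributes at most $G^qD$ facts. Every other atom misses an index coordinate, and so contributes at most $G^{q-1}|A|2^T\le G^q$. Hence $|B|\le n$.

*The claims.* Let $x(i,\omega)$ be the tuple of head values of $\nu_{i,\omega,\sigma}$. It does not depend on $\sigma$. Apply the single-valuedness argument inductively on terms. It shows that the only possible tag-respecting solution extending $x(i,\omega)$ is $\nu_{i,\omega,\sigma_i}$.

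This assignment satisfies every atom other than $e$. Its values on $e$ determine $\omega|_s$, and by the first paragraph they also determine $\sigma_i$. So it satisfies $e$ exactly when $\sigma_i(\omega|_s)=1$. By Lemma B.2, this bit is the truth value of $x(i,\omega)$.

Lemma B.3 now applies with $N=G^qT=\Theta(nT/D)$ bits. ∎

### B.5 Lower Bound from an Unguarded Component

**Lemma B.7.** *Suppose a rule of $\Gamma$ has an unguarded component $C$. There is a constant $c_0>0$ and, for all large $n$, a law of $B$ under which every $(\alpha,\beta)$-learner has*
$$
I(W;B)\ge c_0(\alpha-\beta-o(1))\,nL .
$$
*The $o(1)$ is uniform in $\alpha$ and $\beta$.*

*Proof.* Consider the sets $s\cap\partial C$, where $s$ is the scope of an atom meeting $C$. Let $K$ be an inclusion-maximal one. Since $C$ is unguarded, $\emptyset\ne K\subsetneq\partial C$. Call an atom *secret* if it meets $C$ and its scope contains $K$. By maximality, all visible terms of a secret atom lie in $K$, so its scope is $\operatorname{cl}(K)$.

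Take the $q$ index coordinates for $K$. Also take a *test coordinate*, with range $[P]$, for each closed $F$ with $K\subseteq F$ and $\partial C\not\subseteq F$. There are $j\ge1$ test coordinates, because $\operatorname{cl}(K)$ qualifies. They have three properties.

1. Secret atoms see all index coordinates and no test coordinate.
2. An atom whose scope contains $K$ misses a test coordinate. Its own scope is one of the sets $F$, because $C$ is unguarded.
3. Each test coordinate $c_F$ is seen by a non-secret atom meeting $C$. Take an atom meeting $C$ that has a term in $\partial C\setminus F$.

*Parameters.* Set
$$
\ell=\lceil L^2\rceil,\quad P=\ell^{\,j+2},\quad T=P^j,\quad D=\ell P^{j-1},\quad G=\big\lfloor(n/(\kappa D))^{1/q}\big\rfloor,\quad M=\lfloor G/T\rfloor,
$$
and $\eta=L^{-1/3}$. Call the $T$ elements of $[P]^j$ *tests*.

*A pool of sequences.* Assign to each $z\in[M]$ a sequence of $\ell$ tests. For a set $Q$ of tests, let $\mu_z(Q)$ be the fraction of this sequence that lies in $Q$, and put
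$$
E(Q):=\{z:\mu_z(Q)>|Q|/T+\eta\}.
$$
The sequences can be chosen so that
$$
|E(Q)|<T\quad\text{for every }Q.\tag{3}
$$
To see this, choose all entries independently and uniformly. By Hoeffding's inequality, a given $z$ lies in a given $E(Q)$ with probability at most $e^{-2\eta^2\ell}\le1/(4M)$. Hence $|E(Q)|\ge T$ has probability at most $M^T(4M)^{-T}=4^{-T}$. There are only $2^T$ sets $Q$. Fix sequences that satisfy (3).

Say that $z$ *allows* a value of a test coordinate if some test in its sequence has that value in that coordinate. It *covers* a test if it allows all the coordinates of that test. Each $z$ covers at most $\ell^j$ tests, among them those in its own sequence.

*The world.* For $i\in[G]^q$, $c\in[P]^j$ and $z\in[M]$, define $\nu_{i,c,z}$ as follows. A visible term receives its tag and the coordinates of $(i,c)$ that it sees. A term of $C$ receives its tag and $z$. Every other term receives only its tag.

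Draw independent uniform secrets $Z_{i,1},\dots,Z_{i,D}\in[M]$ for each $i$. For each atom, put into $B$ its images under these assignments:

- for a secret atom, all $\nu_{i,c,z}$ with $z\in\{Z_{i,1},\dots,Z_{i,D}\}$;
- for any other atom meeting $C$, all $\nu_{i,c,z}$ such that $z$ allows every coordinate of $c$ that the atom sees;
- for an atom not meeting $C$, all $\nu_{i,c,z}$.

Functions are single-valued. For visible outputs this follows from the coordinate construction. A compound term in $C$ has an argument in $C$, which carries $z$. All other outputs are determined by their tags.

By properties 1 and 2, an atom whose scope contains $K$ contributes at most $G^qD$ facts. Every other atom contributes at most $G^{q-1}TM\le G^q$. Hence $|B|\le n$.

*The claims.* Let $x(i,c)$ be the tuple of head values of $\nu_{i,c,z}$. In a tag-respecting solution extending it, the lookups force the values of all visible terms. Connectivity forces all terms of $C$ to carry the same $z$. Properties 1 and 3 and Lemma B.2 now give
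$$
x(i,c)\text{ is true}\iff\text{some }Z_{i,k}\text{ covers }c .
$$
For each $i$, at most a fraction $D\ell^j/T=1/\ell$ of these claims are true.

*Decoding.* Let $Q_i$ be the set of tests $c$ for which $W$ accepts $x(i,c)$. The guarantees of the learner imply
$$
\mathbb E\,\mu_{Z_{i,k}}(Q_i)\ge\alpha,\qquad \mathbb E\,|Q_i|/T\le\beta+1/\ell .
$$
The difference $\mu_z(Q)-|Q|/T$ is at most $1$, and it is at most $\eta$ when $z\notin E(Q)$. Therefore
$$
\mathbb P\big(Z_{i,k}\in E(Q_i)\big)\ge\alpha-\beta-1/\ell-\eta .
$$
The list $E(Q_i)$ is a function of $W$, and by (3) it has fewer than $T$ members. Fano's inequality for lists gives
$$
I(W;Z_{i,k})\ge(\alpha-\beta-1/\ell-\eta)\log(M/T)-\log2 .
$$
The secrets are independent, and $W$ depends on them only through $B$. Summing over $i$ and $k$ gives
$$
I(W;B)\ge G^qD\,(\alpha-\beta-o(1))\log(M/T).\tag{4}
$$
Finally, $G^qD=(1-o(1))\,n/\kappa$ and $\log(M/T)=(1-o(1))\,L/q$. ∎

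### B.6 Proofs of the Main Results

**Proof of Theorem 4.1.** The upper bounds are those of Lemma B.5. A learner with perfect recall and error $\min\{\beta,1/2\}$ serves for every $\alpha$.

We first record two lower bounds that hold for all rules. Take $\lfloor n/\kappa\rfloor$ disjoint copies of the atoms of one rule. If each copy is included independently with probability $1/2$, Lemma B.3 gives $R_\Gamma=\Omega((\alpha-\beta)^2)$.

Alternatively, keep all the copies, and draw the name of the first head entity of each copy uniformly from its own pool of $M$ names. A claim that uses one of the other names is false. At perfect recall, the accepted names for a copy include the correct one, and their expected number is at most $1+\beta M$. By Jensen's inequality, $W$ has at least $\log\frac{M}{1+\beta M}$ nats about each name. Letting $M\to\infty$ gives $R_\Gamma(n;1,\beta)=\Omega(\log(1/\beta))$, as in Carter et al. (1978). These two bounds settle the case $\lambda=1$.

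If $\lambda=\infty$, either some component is unguarded, or Lemma 3.2(1) gives a witness of type $(2,1)$. Lemma B.7 or Lemma B.6 then gives a lower bound of order $L$.

If $1<\lambda<\infty$, Definition 3.1 provides witnesses with $\log a/\log b$ arbitrarily close to $\lambda$. Lemma B.6 gives a lower bound of order $L^{\theta-\varepsilon}$ for every $\varepsilon>0$. For unary symbols, Lemma 3.2(3) provides a witness that attains $\lambda$, and the bound has order $L^\theta$.

In part 2 we have $\alpha-\beta\ge1/2$, so the constants are uniform in $\beta$. The larger of $L^\theta$ and $\log(1/\beta)$ is at least half their sum. ∎

**Proof of Corollary 4.2.** The laws in Lemmas B.6 and B.7 do not depend on $\alpha$ or $\beta$. Choose them as in the preceding proof, with exponent greater than $\theta-\varepsilon$ in general and equal to $\theta$ under the hypothesis of part 2. If $\alpha_n-\beta_n$ stayed above a positive constant along a subsequence, these lemmas would contradict the budget. ∎

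**Proof of Corollary 4.3.** The third rule in the introduction gives $\theta=1$. For $\theta=1-k/d$ with $1\le k\le d$, take
$$
H(y,y_1,\dots,y_d)\leftarrow r\big(f(y),y_1,\dots,y_d\big)\ \wedge\bigwedge_{J\subseteq[d],\ |J|=k}r_J\big(y,(y_i)_{i\in J}\big).
$$
This rule is reduced, and all its terms are visible. The only scope not local to $f(y)$ is $\{f(y),y_1,\dots,y_d\}$. Program (1) asks for a fractional cover of $[d]$ by its $k$-subsets, which has value $d/k$. Apply Theorem 4.1(2). ∎

**Proof of Theorem 4.4.** *Upper bound.* Number the at most $2n$ entities of $B$ by the perfect hash of Lemma B.1, and store fingerprints with error $1/(pL)$. Store the facts as adjacency lists, at $\log(2n)+O(1)$ nats each. This model uses $(1+o(1))nL$ nats, has perfect recall, and has hallucination rate at most $1/L$.

Using shared randomness, keep this model with probability $\alpha-\beta+1/L$. With probability $\beta-1/L$, store nothing and accept every claim. Otherwise store nothing and reject every claim. The result is an $(\alpha,\beta)$-learner of the stated cost.

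*Lower bound.* We arrange for the construction of Lemma B.7 to have a single secret atom. Let $C$ be unguarded. Choose $Y\subseteq\partial C$, of size two or three, that lies in no atom. Let $C'\subseteq C$ be a minimal connected set that contains a neighbor of every member of $Y$.

Some $y\in Y$ has exactly one neighbor in $C'$. This is clear if $|C'|=1$. Otherwise take a leaf of a spanning tree of $C'$. By minimality, it is the only neighbor in $C'$ of some $y\in Y$. As the pattern is simple, exactly one atom joins $y$ to $C'$.

Run the construction with $C'$ in place of $C$, and with that atom as the only secret atom. Use one index coordinate, seen only by $y$. Give each of the $j\in\{1,2\}$ other members of $Y$ its own test coordinate. All variables outside $Y\cup C'$ receive only their tags. The characterization of the true claims and the decoding argument are unchanged, so (4) holds with $q=1$.

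The secret atom contributes at most $GD$ facts. Any other atom containing $y$ contributes at most $GP^{j-1}=GD/\ell$. An atom not containing $y$ contributes at most $TM\le G$. We may therefore take $G=\lfloor n/(D(1+\kappa/\ell))\rfloor$. Then $GD=(1-o(1))n$ and $\log(M/T)=(1-o(1))L$, and (4) gives $I(W;B)\ge(\alpha-\beta-o(1))\,nL$. ∎
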